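\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Truncation for Kernel Stochastic Gradient Descent\\ on Spheres with Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated kernel stochastic gradient descent (T-kernel SGD) of Bai and Shi learns a function of Sobolev smoothness $\alpha$ on $\Sph$ to squared error $\varepsilon$ with about $\varepsilon^{-(d-1)/(2\alpha)}$ spherical harmonics. Its analysis needs a bounded input density, and it takes the harmonic degrees in increasing order although the algorithm accepts any order. For every bound on the density we determine, up to a logarithmic factor, how many harmonics the best order needs. With no such bound, the increasing order needs $\varepsilon^{-(d-1)/(2\alpha-d+1)}$ harmonics, whereas the optimal number is the polynomially smaller
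\[
\max\Big\{\varepsilon^{-\frac{2(d-1)}{4\alpha-d+2}},\ \varepsilon^{-\frac{d-2}{2\alpha-d+1}}\Big\}.
\]
Thus reordering removes the density assumption at a logarithmic cost on the circle, while for $d\geq3$ a polynomial cost is unavoidable, with a phase transition at $\alpha=(d^2-2)/4$. The lower bound holds for noiseless data and for degrees selected from the data. It is matched, at the minimax sample size, by SGD on a sparse random set of degrees. The main tool is an uncertainty principle with sharp exponents for random sets of whole eigenspaces of the sphere. We also obtain, up to logarithms, the order of best uniform approximation of Sobolev balls by rotation-invariant subspaces.
\end{abstract}

\section{Introduction}

Data on a sphere are often spread very unevenly. Measurements of the Earth cluster around stations and along tracks, and astronomical sources cluster near the galactic plane. Data that have been normalized or mapped onto a sphere may occupy a minute part of it. It is therefore useful to know which guarantees for spherical regression survive when the input distribution is far from uniform.

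Let $\mu$ be an unknown distribution on $\Sph\times\mathbb R$, with marginal $\mu_X$ (the design) and regression function $f^*(x)=\EE[Y\mid X=x]$. From $n$ independent samples we seek an estimator $\bar f_n$ with small excess risk $\EE\|\bar f_n-f^*\|_{\mu_X}^2$. Put $m=d-1\geq1$. If $f^*$ has Sobolev smoothness $\alpha>m/2$, the minimax rate is $n^{-2\alpha/(2\alpha+m)}$, both for the uniform design and in the worst case over all designs. This paper determines the number of spherical harmonics that a truncated kernel method needs in order to reach that rate.

\subsection{Motivations}

Bai and Shi \cite{BS} expand a kernel in the reproducing kernels $K_0,K_1,\dots$ of the spaces of spherical harmonics and run SGD with a partial sum of the expansion. Their T-kernel SGD attains the minimax rate in a hypothesis space of dimension about $n^{\theta}$, where $\theta=m/(2\alpha+m)$. This small dimension is the source of its savings in time and storage.

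The rate cannot be improved, but two other aspects of the result are left open. First, the density of $\mu_X$ is assumed to be bounded above and below. As \cite[Section 4]{BS} points out, kernel methods usually do without such a condition. Second, \cite[Section 2.2]{BS} observes that the components $K_k$ may be taken in any order and with new coefficients, a freedom that closed-form kernels lack. Only the default order $0,1,2,\dots$ is analyzed there.

These two aspects are connected. The default order is optimal as long as the density is moderate. A concentrated design, however, can magnify a small high-frequency feature of $f^*$. To resolve such a feature in the default order one must pay for all lower degrees. We will see that a sparse set of high degrees does the same job at a much lower cost.

\subsection{Contribution and Organization of the Paper}

For every squared error $\varepsilon$ and every density bound $M\in[1,\infty]$ we give an explicit number $D(\varepsilon,M)$ with two properties.
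\begin{enumerate}[(1)]
\item No truncated method reaches an error of order $\varepsilon$ with fewer than a constant times $D(\varepsilon,M)$ harmonics. This holds for every order, all coefficients and all step sizes, even if they depend on the data (Theorem \ref{thm:lower}).
\item One pass of averaged SGD reaches that error with $D(\varepsilon,M)$ harmonics, up to a logarithmic factor, and with the minimax number of samples. Its degrees are chosen before any data are seen (Theorem \ref{thm:upper}).
\end{enumerate}
Table \ref{tab} shows the outcome for $\alpha=m$, where the minimax rate is $n^{-2/3}$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & bounded density \cite{BS} & any design, default order & any design, best order\\ \hline
$\mathbb S^1$ & $n^{1/3}$ & $n^{2/3}$ & $n^{1/3}$\\
$\mathbb S^2$ & $n^{1/3}$ & $n^{2/3}$ & $n^{8/21}$\\
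$\mathbb S^3$ & $n^{1/3}$ & $n^{2/3}$ & $n^{4/9}$\\ \hline
\end{tabular}
\caption{Number of harmonics necessary and sufficient for the rate $n^{-2/3}$ when $\alpha=d-1$. The last column is up to logarithmic factors.}
\label{tab}
\end{table}

The harder half is the upper bound. It rests on Theorem \ref{thm:up}, which limits how concentrated a function can be if its spectrum avoids a random set of degrees.

Section \ref{sec:back} fixes notation and describes the algorithm. Section \ref{sec:main} states the results, and Section \ref{sec:related} compares them with earlier work. The proofs are in the appendices.

\section{Notations, Theoretical Background and Algorithms}\label{sec:back}

Throughout,
\[
m=d-1,\qquad \nu=\frac{m-1}{2},\qquad \alpha>\frac m2 .
\]
The letters $c,C$ denote positive constants that depend only on $d$ and $\alpha$ and may change from line to line. We write $a\asymp b$ for $cb\leq a\leq Cb$.

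\subsection{Spaces of Spherical Harmonics}

Let $\sigma$ be the uniform probability measure on $\Sph$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\sigma$, and $\|\cdot\|_{\mu_X}$ is the norm of $L^2(\mu_X)$. Let $\HH_k^d$ be the space of real spherical harmonics of degree $k$, with dimension $d_k\asymp(k+1)^{m-1}$ and orthogonal projection $P_k$. Its reproducing kernel is $K_k(x,y)=d_kQ_k(x\cdot y)$, where $Q_k$ is the Gegenbauer polynomial normalized by $Q_k(1)=1=\max_{[-1,1]}|Q_k|$. See \cite[Chapter 1]{DX} for this background.

For a finite set $\Lambda$ of degrees put $V_\Lambda=\bigoplus_{k\in\Lambda}\HH_k^d$. These are exactly the finite-dimensional rotation-invariant spaces. The polynomials of degree at most $L$ form $\Pi_L^d=V_{\{0,\dots,L\}}$, and $\dim\Pi_L^d\asymp(L+1)^m$. The \emph{spectrum} of a function $g$ is $\{k:P_kg\neq0\}$, and its \emph{harmonic dimension} is
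\[
\hd(g)=\sum_{k:\,P_kg\neq0}d_k .
\]
The Sobolev ball is
\[
W^\alpha=\Big\{f:\ \sum_{k\geq0}(k+1)^{2\alpha}\|P_kf\|_2^2\leq1\Big\}.
\]
Since $\|P_kf\|_\infty^2\leq d_k\|P_kf\|_2^2$, its elements are continuous. For $f\in W^\alpha$ and $t\geq1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\Big\|\sum_{k\geq t}P_kf\Big\|_2^2\leq t^{-2\alpha},\qquad
\Big\|\sum_{k\geq t}P_kf\Big\|_\infty^2\leq Ct^{m-2\alpha}.
\end{equation}

We use the following classical facts.
\begin{enumerate}[(F1)]
\item (Funk--Hecke formula \cite[Chapter 1]{DX}.) Let $\varpi$ be the law of $z=x\cdot y$ for $y\sim\sigma$. With $z=\cos t$, it is proportional to $\sin^{2\nu}t\,dt$ on $[0,\pi]$. One has $\int Q_kQ_l\,d\varpi=\mathbf 1_{k=l}/d_k$. An integral operator with continuous kernel $F(x\cdot y)$ acts on $\HH_l^d$ as multiplication by $\int FQ_l\,d\varpi$.
\item (\cite[Section 4.7 and Theorem 7.32.2]{Sz}.) One has $zQ_0=Q_1$, and for $l\geq1$,
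\[
zQ_l=\tfrac{l+m-1}{2l+m-1}\,Q_{l+1}+\tfrac{l}{2l+m-1}\,Q_{l-1}.
\]
Moreover $|Q_k(\cos t)|\leq C(k\sin t)^{-\nu}$ for $k\geq1$ and $0<t<\pi$.
\item (\cite[Section 2.6]{DX}.) Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The operators $\sum_k\eta(k/N)P_k$, $N\in\mathbb N$, are uniformly bounded on $L^1(\sigma)$.
\item (Sogge \cite{So86,So88}.) If $k\geq1$ and $h\in\HH_k^d$, then $\|h\|_{2+2/\nu}^2\leq Ck^{\nu/(\nu+1)}\|h\|_2^2$. For $m=1$ this is the trivial bound on $\|h\|_\infty$.
\end{enumerate}

\subsection{T-kernel SGD in an Arbitrary Order}

In an arbitrary order, T-kernel SGD starts from $\hat f_0=0$ and computes
\begin{equation}\label{eq:sgd}
\hat f_i=\hat f_{i-1}+\gamma_i\big(Y_i-\hat f_{i-1}(X_i)\big)G_i(X_i,\cdot),\qquad
\bar f_n=\frac1{n+1}\sum_{i=0}^n\hat f_i ,
\end{equation}
where each $G_i$ is a finite linear combination of the kernels $K_k$. If $\Lambda$ is the set of degrees used up to time $n$, then $\bar f_n\in V_\Lambda$, and so $\hd(\bar f_n)\leq\dim V_\Lambda$. We call $\dim V_\Lambda$ the \emph{number of harmonics} of the method. It is the number of coefficients per iterate in an orthonormal basis, and the monomial form of \cite{BS} stores at least as many.

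Fix a squared error $0<\varepsilon\leq1$ and a density bound $1\leq M\leq\infty$. Define
\begin{equation}\label{eq:Nq}
N_\varepsilon=\min\Big\{(M/\varepsilon)^{\frac1{2\alpha}},\ \varepsilon^{-\frac1{2\alpha-m}}\Big\},\qquad
q_\varepsilon(N)=\max\Big\{1,\ \big(\varepsilon N^{2\alpha-\nu}\big)^{\frac1{\nu+1}}\Big\}.
\end{equation}
It will turn out that degrees above $N_\varepsilon$ can be ignored, and that among the degrees of size about $N\leq N_\varepsilon$ one in every $q_\varepsilon(N)$ is needed. Since $\varepsilon\leq N^{m-2\alpha}$ in this range and $m-\nu=\nu+1$,
\begin{equation}\label{eq:qN}
1\leq q_\varepsilon(N)\leq N\qquad\text{for }1\leq N\leq N_\varepsilon .
\end{equation}
Let $I_N$ be the set of integers in $[N/2,4N]$, let $\mathcal N=\{2,4,8,\dots\}\cap[1,N_\varepsilon]$, and let $\ell=\log(e/\varepsilon)$. Algorithm \ref{alg} selects degrees at random with about the frequency just described, and enlarges their coefficients to compensate for the omitted ones.

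\begin{algorithm}[htbp]
\caption{T-kernel SGD with sparse random degrees}\label{alg}
\begin{algorithmic}
\State \textbf{set}: $\alpha$, $\varepsilon$, $M$ and the sample size $n$.
\For{$N\in\mathcal N$}
\State Put $\delta_N=\min\{1,\ \ell^4/q_\varepsilon(N)\}$.
\State Form $\Lambda_N$ by keeping each $k\in I_N$ independently with probability $\delta_N$.
\EndFor
\State Put $\Lambda=\{0,1\}\cup\bigcup_{N\in\mathcal N}\Lambda_N$ and
\[
G=K_0+K_1+\sum_{N\in\mathcal N}\frac{N^{-2\alpha}}{\delta_N}\sum_{k\in\Lambda_N}K_k=:\sum_{k\in\Lambda}a_kK_k .
\]
\State Put $R^2=G(x,x)=\sum_{k\in\Lambda}a_kd_k$ and $\gamma=1/(2R^2n\varepsilon)$.
\State Run \eqref{eq:sgd} for $i=1,\dots,n$ with $G_i=G$ and $\gamma_i=\gamma$.
\State \textbf{return} $\bar f_n$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

\begin{assumption}\label{a1}
The samples $(X_i,Y_i)$ are independent with law $\mu$, and $\EE[(Y-f^*(X))^2\mid X]\leq1$.
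\end{assumption}

\begin{assumption}\label{a2}
$\mu_X\leq M\sigma$. For $M=\infty$ this means that $\mu_X$ is an arbitrary Borel probability measure.
\end{assumption}

\begin{assumption}\label{a3}
$f^*\in W^\alpha$.
\end{assumption}

Up to normalization, Assumption \ref{a3} is the source condition $f^*=L_{\omega,K}^ru^*$ of \cite{BS} with $\alpha=2srm$. Their range $s>1/2$, $r\geq1/2$ corresponds to $\alpha>m/2$. Assumption \ref{a2} places no lower bound on the density.

All results are expressed through
\begin{equation}\label{eq:D}
D(\varepsilon,M)=\max_{1\leq N\leq N_\varepsilon}\frac{N^m}{q_\varepsilon(N)}
=\min\Big\{N_\varepsilon^m,\ \max\big\{B_\varepsilon^m,\ B_\varepsilon^{p}N_\varepsilon^{m-p}\big\}\Big\},
\end{equation}
where $B_\varepsilon=\varepsilon^{-1/(2\alpha-\nu)}$ and $p=(2\alpha-\nu)/(\nu+1)$. The second expression follows from $q_\varepsilon(N)=\max\{1,(N/B_\varepsilon)^p\}$. It shows that changing $\varepsilon$ by a constant factor changes $D(\varepsilon,M)$ by at most a constant factor. For $M=\infty$ we have $N_\varepsilon\geq B_\varepsilon$ and $q_\varepsilon(N_\varepsilon)=N_\varepsilon$, so
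\begin{equation}\label{eq:kappa}
D(\varepsilon,\infty)=\varepsilon^{-1/\kappa},\qquad
\kappa=\min\Big\{\frac{2\alpha-\nu}{m},\ \frac{2\alpha-m}{m-1}\Big\}.
\end{equation}
The second entry is read as $+\infty$ when $m=1$. The minimum is attained by the first entry exactly when $\alpha\geq(d^2-2)/4$.

\subsection{Lower Bounds for Every Order}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all $0<\varepsilon\leq1$ and $1\leq M\leq\infty$.
\begin{enumerate}[(a)]
\item There are a design $\mu_X$ with density in $[1/2,M]$ and a function $f^*\in W^\alpha$ such that
\[
\|g-f^*\|_{\mu_X}^2\geq c\,\varepsilon\qquad\text{for every polynomial $g$ with }\hd(g)\leq c\,D(\varepsilon,M).
\]
\item There is also such a pair $(\mu_X,f^*)$ for which $\|g-f^*\|_{\mu_X}^2\geq c\,\varepsilon$ for every polynomial $g$ of degree at most $N_\varepsilon$.
\end{enumerate}
\end{theorem}

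The pair in (a) is fixed before $g$ is chosen. The bound therefore applies to any sample size, to noiseless labels, and to methods that know $\mu$ or select their degrees from the data. Part (b) shows that the default order needs at least $cN_\varepsilon^m$ harmonics.

The hard designs put much of their mass on a tube of length $1/q$ and width $(Nq)^{-1/2}$. The two entries in \eqref{eq:kappa} come from the extreme cases. For $q=1$ the tube surrounds a great circle, and each degree carries its own Gaussian beam along it. For $q\asymp N$ the tube is a cap of radius $1/N$, and even one eigenspace of degree $N$ is too expensive.

At the price of a logarithm, one distribution is hard at all accuracies.

\begin{proposition}\label{prop:single}
There are a design $\mu_X$ with density at least $1/2$ and a function $f^*\in W^\alpha$ such that, for all integers $D,L\geq2$,
\[
\inf_{\hd(g)\leq D}\|g-f^*\|_{\mu_X}^2\geq\frac{c\,D^{-\kappa}}{\log^4D},\qquad
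\inf_{g\in\Pi_L^d}\|g-f^*\|_{\mu_X}^2\geq\frac{c\,L^{m-2\alpha}}{\log^4L}.
\]
\end{proposition}

The tuning of \cite[Proposition 1]{BS} uses degrees up to $L_n\asymp n^{1/(2\alpha+m)}$. On this distribution its risk is therefore at least $c\,n^{-(2\alpha-m)/(2\alpha+m)}/\log^4n$ for all $n\geq2$. So the upper bound on the density cannot be dropped from that result. For $d\geq3$ we have $\kappa<2\alpha/m$, and no reordering with the same number of harmonics restores the minimax rate.

\subsection{Optimality Guarantees for Sparse Random Degrees}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\leq1$, $1\leq M\leq\infty$ and $n\geq\varepsilon^{-(2\alpha+m)/(2\alpha)}$. With positive probability, tending to one as $\varepsilon\to0$, the sets $\Lambda_N$ drawn by Algorithm \ref{alg} satisfy
\[
\dim V_\Lambda\leq C\,D(\varepsilon,M)\log^5(e/\varepsilon)
\]
and, simultaneously for all $\mu$ obeying Assumptions \ref{a1}--\ref{a3},
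\[
\EE\|\bar f_n-f^*\|_{\mu_X}^2\leq C\varepsilon .
\]
Here the expectation is over the samples. If every $\delta_N$ is replaced by $1$, the same risk bound holds, and $V_\Lambda=\Pi_L^d$ for some $L\leq4N_\varepsilon$.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} show when reordering helps. If $M\leq B_\varepsilon^\nu$, then $D(\varepsilon,M)=N_\varepsilon^m=(M/\varepsilon)^{m/(2\alpha)}$. In this range the default order is optimal, and no order avoids the linear dependence of the approximation error on the density bound that appears in \cite[Theorem 1]{BS}. For larger $M$, the best order saves a power of $N_\varepsilon/B_\varepsilon$, up to logarithms.

Taking $M=\infty$ and $\varepsilon\asymp n^{-2\alpha/(2\alpha+m)}$ in the two theorems gives the following.

\begin{proposition}\label{prop:rate}
Let $\theta=m/(2\alpha+m)$. To have risk $\mathcal O(n^{-2\alpha/(2\alpha+m)})$ uniformly over $W^\alpha$ and over all designs, the iteration \eqref{eq:sgd} in the default order needs $\Theta(n^{\theta_{\rm def}})$ harmonics. In the best order, $\Omega(n^{\theta_{\rm opt}})$ harmonics are necessary and $\mathcal O(n^{\theta_{\rm opt}}\log^5n)$ are sufficient. The exponents are
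\[
\theta_{\rm def}=\theta\cdot\frac{2\alpha}{2\alpha-m},\qquad
\theta_{\rm opt}=\theta\cdot\max\Big\{\frac{4\alpha}{4\alpha-m+1},\ \frac{m-1}{m}\cdot\frac{2\alpha}{2\alpha-m}\Big\}.
\]
In particular, $\theta=\theta_{\rm opt}<\theta_{\rm def}$ for $d=2$, and $\theta<\theta_{\rm opt}<\theta_{\rm def}$ for $d\geq3$.
\end{proposition}

Here the step size is $\gamma\asymp n^{-\theta}$. Unlike the algorithm of \cite{BS}, Algorithm \ref{alg} is tuned to a known sample size. If the sample size is unknown, one can restart it on consecutive blocks of lengths $1,2,4,\dots$ and report the output of the last completed block. Listing the degrees in order of first use then gives a single order. The bounds of Proposition \ref{prop:rate} change only by constant factors, because the dimensions form a geometric sum.

\subsection{An Uncertainty Principle and Invariant Widths}

Theorem \ref{thm:upper} is obtained by duality from the following inequality.

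\begin{theorem}\label{thm:up}
Let $N\geq2$ be an integer and $0<\delta\leq1$. Form $\Lambda$ by keeping each $k\in I_N$ independently with probability $\delta$. With probability at least $1-1/N$, every $h\in V_{I_N}$ satisfies
\begin{equation}\label{eq:up}
\|h\|_2^2\leq\frac{512}{\delta}\sum_{k\in\Lambda}\|P_kh\|_2^2
+C\,N^{\nu}\Big(\frac{\log^3N}{\delta}\Big)^{\nu+1}\|h\|_1^2 .
\end{equation}
\end{theorem}

A single eigenspace of degree about $N$ satisfies $\|h\|_2^2\leq CN^\nu\|h\|_1^2$ \cite{SZ}, whereas on all of $V_{I_N}$ the best factor is of order $N^m$. For $\delta=1/2$, Theorem \ref{thm:up} says that the sum of a random half of the eigenspaces behaves like a single one, up to logarithms.

The powers of $N$ and $\delta$ in the last term of \eqref{eq:up} cannot be lowered by any choice of $\Lambda$. Indeed, let $N=4mqJ$ with $q$ odd, and let $|\Lambda|<J$, which allows a density of order $1/q$. Then one of the functions $h_j$ in the proof of Lemma \ref{lem:tube} has spectrum in $I_N\setminus\Lambda$ and satisfies $\|h_j\|_2^2\geq cN^\nu q^{\nu+1}\|h_j\|_1^2$.

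Our results also answer a question of pure approximation. Define the invariant width
\[
w_D=\inf_{\dim V_\Lambda\leq D}\ \sup_{f\in W^\alpha}\ \inf_{g\in V_\Lambda}\|f-g\|_\infty .
\]

\begin{proposition}\label{prop:width}
For $D\geq2$ and $\kappa$ as in \eqref{eq:kappa},
\[
c\,D^{-\kappa/2}\leq w_D\leq C\,\big(D/\log^5D\big)^{-\kappa/2}.
\]
\end{proposition}

\section{Related Work}\label{sec:related}

The closest results are those of Bai and Shi \cite{BS}, discussed above, and the earlier Sieve-SGD of Zhang and Simon \cite{ZS}, which truncates a general orthonormal expansion. Bai, Christmann and Shi \cite{BCS} extend T-kernel SGD to general losses and implement it in orthonormal coordinates, again in the default order. The storage lower bounds in \cite{ZS,BCS} are of order $n^\theta$ and come from a counting argument. They apply to all estimators, but they do not detect any effect of the design.

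Theorem \ref{thm:lower} is polynomially larger for $M=\infty$ and $d\geq3$, and its scope is narrower. It concerns the dimension of rotation-invariant hypothesis spaces, which are the spaces that truncation and reordering produce. It does not restrict the memory of untruncated kernel SGD \cite{DB}, which stores the samples. Nor does it restrict methods that use non-invariant spaces, such as Nystr\"om subsampling \cite{RCR} or Gaussian random features \cite{MM}.

Without invariance, the best $D$-dimensional space approximates $W^\alpha$ uniformly with error of order $D^{-\alpha/m}$. This is Kashin's theorem on the circle \cite{Ka}; see Brown and Dai \cite{BD} for spheres. The spaces $\Pi_L^d$ only give $D^{-\alpha/m+1/2}$. On the circle, $w_D$ is the trigonometric width of Ismagilov \cite{Is}, and the benefit of non-consecutive frequencies is classical; see also \cite{Be}. Konovalov \cite{Ko} constructed a class whose trigonometric and Kolmogorov widths differ by a power. Proposition \ref{prop:width} shows that for $d\geq3$ such a gap occurs for the standard Sobolev balls. We are not aware of an earlier determination of the exponent of $w_D$ for $d\geq3$.

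For bounded orthonormal systems, inequalities like \eqref{eq:up} go back to Bourgain and Talagrand; see \cite{Ta,GMPT}. They are closely related to the restricted isometry property of subsampled Fourier matrices \cite{RV,Bo,HR}. The case $d=2$ of Theorem \ref{thm:up} and of Proposition \ref{prop:width} essentially follows from that work, for example from \cite[Theorem 3.1]{HR}, and we do not claim it as new. Iosevich, Mayeli and Wyman \cite{IMW} apply \cite{GMPT} on manifolds to a random half of an eigenbasis, and obtain the factor $N^{m-1}=N^{2\nu}$ up to logarithms. They select individual eigenfunctions, which destroys rotation invariance. In Theorem \ref{thm:up}, about $N$ random choices have to control a space of dimension about $N^m$.

Our proof of Theorem \ref{thm:up} follows Bourgain \cite{Bo} and Haviv and Regev \cite{HR} in describing level sets by Maurey's empirical method and then taking a union bound. In their setting one approximates scalar Fourier coefficients. Here $P_kh$ has about $N^{m-1}$ coordinates, and approximating it would take too many sample points. The new step is to estimate only the number $\|P_kh\|_2^2$, by a two-sample U-statistic, after splitting $K_k$ into near and far parts as in the Stein--Tomas argument \cite{To}. The functions in the lower bound are explicit versions of the Knapp examples and Gaussian beams familiar from eigenfunction estimates \cite{So86}. Once the kernel is built, the analysis of SGD uses standard arguments from \cite{CLW} and \cite{BM,DB}, which we include for completeness.

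\section{Conclusions}

We have determined, up to a logarithmic factor, the number of harmonics that T-kernel SGD needs under any bound on the input density. For concentrated designs, the freedom to reorder the kernel components gives a polynomial saving. On the circle it compensates for the loss of the density assumption up to logarithms. On higher-dimensional spheres, designs concentrated near great circles or points impose a polynomial cost on every order. We have not optimized the power of the logarithm, and we do not know an explicit set of degrees that performs as well as a random one.

\appendix

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:single}}

Both results follow from Lemma \ref{lem:tube} below.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $1\leq q\leq N$ be real numbers. Choose an odd integer $q'\in[q,3q]$, and put $J=\lceil N/q'\rceil$ and $N'=4mq'J$. Then $4mN\leq N'\leq16mN$. Lemma \ref{lem:tube}, applied with $q'$ and $J$, gives a pair $(\mu_X,f^*)$ such that
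\begin{equation}\label{eq:real}
\|g-f^*\|_{\mu_X}^2\geq cN^{-2\alpha}\min\{M,\ N^\nu q^{\nu+1}\}
\end{equation}
whenever $\hd(g)\leq cN^m/q$ or $g$ has degree at most $N$.

For (a), let $N$ attain the maximum in \eqref{eq:D} and take $q=q_\varepsilon(N)$, which is allowed by \eqref{eq:qN}. By \eqref{eq:Nq}, we have $MN^{-2\alpha}\geq\varepsilon$ and $N^{\nu-2\alpha}q^{\nu+1}\geq\varepsilon$. So the right side of \eqref{eq:real} is at least $c\varepsilon$.

For (b), take $N=q=N_\varepsilon$. The right side of \eqref{eq:real} is then $cN_\varepsilon^{-2\alpha}\min\{M,N_\varepsilon^m\}\geq c\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:single}}

For $i\geq1$, apply Lemma \ref{lem:tube} with $M=\infty$, taking $(q_i,J_i)=(1,5^i)$ for even $i$ and $(q_i,J_i)=(5^i,1)$ for odd $i$. Call the resulting pair $(\mu_i,f_i)$. Then $N_i=4m5^i$, and the intervals $(N_i/2,2N_i)$ are pairwise disjoint. Put $b_i=6/(\pi i)^2$ and
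\[
\mu_X=\sum_{i\geq1}b_i\mu_i,\qquad f^*=\sum_{i\geq1}\sqrt{b_i}\,f_i .
\]
Since $\sum_ib_i=1$, the design has density at least $1/2$, and $f^*\in W^\alpha$.

Let $g$ be a polynomial with $\hd(g)\leq cN_i^m/q_i$ or with degree at most $N_i/2$. The function $\tilde g=f_i+(g-f^*)/\sqrt{b_i}$ has the same spectrum as $g$ inside $(N_i/2,2N_i)$. Hence the lemma applies to $\tilde g$ and gives
\[
\|g-f^*\|_{\mu_X}^2\geq b_i^2\|\tilde g-f_i\|_{\mu_i}^2\geq
\begin{cases}
c\,i^{-4}N_i^{\nu-2\alpha},& i\text{ even},\\
c\,i^{-4}N_i^{m-2\alpha},& i\text{ odd}.
\end{cases}
\]
If $\hd(g)\leq D$, use the least even $i$ with $cN_i^m\geq D$. For $m\geq2$, use also the least odd $i$ with $cN_i^{m-1}\geq D$. These indices satisfy $N_i\leq CD^{1/m}$ and $N_i\leq CD^{1/(m-1)}$ respectively, and $i\leq C\log D$. This proves the first bound. For the second, use the least odd $i$ with $N_i\geq2L$. \qed

\subsection{Technical Lemma}

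\begin{lemma}\label{lem:tube}
Let $q,J\geq1$ be integers with $q$ odd, let $N=4mqJ$, and let $1\leq M\leq\infty$. There are pairwise disjoint intervals $E_0,\dots,E_{J-1}\subset(N/2,2N)$, a function $f\in W^\alpha$ with spectrum in their union, and a design $\mu_X$ with density in $[1/2,M]$, such that
\[
\|g-f\|_{\mu_X}^2\geq cN^{-2\alpha}\min\{M,\ N^\nu q^{\nu+1}\}
\]
for every continuous $g$ whose spectrum meets at most $J/2$ of the intervals. This condition holds if $\hd(g)\leq cN^m/q$, and also if $g$ has degree at most $N/2$.
\end{lemma}

\begin{proof}
The last assertion holds because $d_k\geq cN^{m-1}$ for $k>N/2$ and $J=N/(4mq)$.

Write $z=x_1+\mathrm ix_2=|z|e^{\mathrm i\varphi}$ with $\varphi\in[-\pi,\pi)$, and $x'=(x_3,\dots,x_d)$. Then $|z|^2=1-|x'|^2$. Under $\sigma$, the angle $\varphi$ is uniform, and $x'$ is independent of it and uniform in the unit ball of $\mathbb R^{m-1}$. For $m=1$ there is no $x'$, and the products below are empty. Put
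\[
\Omega(x)=(1+q|\varphi|)^{-2}\prod_{i=3}^d\big(1+\sqrt{Nq}\,|x_i|\big)^{-2},\qquad v=q^{-1}(Nq)^{-\nu}.
\]
Then $0<\Omega\leq1$ and $\int\Omega\,d\sigma\leq Cv$.

\emph{Step 1: a polynomial envelope.} Let $T_q$ be the Chebyshev polynomial. As $q$ is odd, $\psi(y)=T_q(y)/(qy)$ is a polynomial of degree $q-1$, and $|\psi(\sin t)|=|\sin qt|/(q|\sin t|)$. Define
\[
\chi(x)=\Big(\frac1q\sum_{l=0}^{q-1}z^l\Big)^2\prod_{i=3}^d\psi(y_i)^2,\qquad y_i=\tfrac12\sqrt{N/q}\;x_i .
\]
This is a polynomial of degree at most $2m(q-1)<2mq$. We claim that, for a small constant $c_0$,
\begin{align}
|z|^N|\chi|&\leq C\Omega&&\text{on }\Sph,\label{eq:env1}\\
|z|^{2N}|\chi|&\geq c&&\text{if }|\varphi|\leq c_0/q\text{ and }|x_i|\leq c_0/\sqrt{Nq}\text{ for all }i\geq3.\label{eq:env2}
\end{align}

Since $|1-z|\geq|\varphi|/\pi$, we have $|q^{-1}\sum_{l<q}z^l|\leq\min\{1,2\pi/(q|\varphi|)\}$. Also
\[
|z|^N\leq e^{-N|x'|^2/2}=\prod_{i\geq3}e^{-2qy_i^2}.
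\]
For $|y|\leq1$ we have $|\psi(y)|\leq\min\{1,1/(q|y|)\}$. For $|y|>1$ we have $|T_q(y)|\leq(2|y|)^q\leq e^{qy^2}$. Thus $\psi(y)^2e^{-2qy^2}\leq\min\{1,(qy)^{-2}\}$ for all real $y$. As $qy_i=\sqrt{Nq}\,x_i/2$, this proves \eqref{eq:env1}.

On the set in \eqref{eq:env2}, $|z|^{2N}\geq1-N|x'|^2\geq1/2$. There also $|z^l-1|\leq q(|\varphi|+|x'|^2)\leq1/2$ for $l<q$. Finally $y_i=\sin t_i$ with $|qt_i|\leq\pi/2$, so $|\psi(y_i)|\geq2/\pi$. This proves \eqref{eq:env2}.

\emph{Step 2: functions with disjoint spectra on the same tube.} Put $\Delta=4mq$. For $0\leq j<J$ let
\[
k_j=N+j\Delta,\qquad E_j=(k_j-\Delta/2,\ k_j+\Delta/2),\qquad h_j=\operatorname{Re}\big(z^{k_j}\chi\big).
\]
The intervals $E_j$ are disjoint and lie in $(N/2,2N)$. The function $z^{k_j}$ is a complex spherical harmonic of degree $k_j$. Therefore $z^{k_j}\chi$ has degree at most $k_j+\deg\chi$ and is orthogonal to all polynomials of degree less than $k_j-\deg\chi$. So the spectrum of $h_j$ lies in $E_j$.

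The function $z^{k_j}\chi$ contains only positive frequencies in $\varphi$, so $\|h_j\|_2^2=\frac12\|z^{k_j}\chi\|_2^2$. The set in \eqref{eq:env2} has measure at least $cv$, and $N\leq k_j\leq2N$. Hence \eqref{eq:env1} and \eqref{eq:env2} give
\[
\|h_j\|_2^2\asymp v,\qquad\|h_j\|_1\leq Cv .
\]

For $S\subset\{0,\dots,J-1\}$ let $h_S=\sum_{j\in S}h_j$. By \eqref{eq:env1},
\[
h_S^2/\Omega\leq C\,\Omega\,\Big|\sum_{j\in S}z^{j\Delta}\Big|^2 .
\]
Fix $x'$ and cut $[-\pi,\pi)$ into $\Delta$ intervals of equal length. On each of them $\Omega$ varies by a bounded factor, and the mean of $|\sum_{j\in S}z^{j\Delta}|^2$ is at most $|S|$ by Parseval's identity. Therefore
\begin{equation}\label{eq:cert}
\int h_S^2\,\Omega^{-1}\,d\sigma\leq C|S|\,v .
\end{equation}

\emph{Step 3: the hard pair.} Let $f=A\sum_{j<J}h_j$, where $A>0$ and $A^2=cN^{-2\alpha}/(Jv)$ with $c$ so small that $f\in W^\alpha$. Let $S$ be the set of those $j$ for which $E_j$ misses the spectrum of $g$. Then $|S|\geq J/2$ and
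\[
\langle f-g,h_S\rangle=A\sum_{j\in S}\|h_j\|_2^2\geq cA|S|v .
\]
The Cauchy--Schwarz inequality and \eqref{eq:cert} yield
\[
\int(f-g)^2\,\Omega\,d\sigma\geq cA^2|S|v\geq cN^{-2\alpha}.
\]
Put $\lambda=\min\{M-1,\,1/\!\int\Omega\,d\sigma\}$, and let $\mu_X$ have density $(1+\lambda\Omega)/(1+\lambda\int\Omega\,d\sigma)$. This density lies in $[1/2,M]$. It is also at least $\frac12(1+\lambda)\Omega\geq c\min\{M,1/v\}\,\Omega$. Since $1/v=N^\nu q^{\nu+1}$, the lemma follows.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:width}}

This appendix uses Theorem \ref{thm:up}, which is proved independently in Appendix \ref{app:up}.

\subsection{Concepts and Operators}

By \eqref{eq:Nq}, $|\mathcal N|\leq C\ell$ and $\log N\leq C\ell$ for $N\in\mathcal N$. Call the draw in Algorithm \ref{alg} \emph{good} if, for every $N\in\mathcal N$ with $\delta_N<1$, the set $\Lambda_N$ satisfies \eqref{eq:up} with $\delta=\delta_N$ and
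\begin{equation}\label{eq:size}
|\Lambda_N|\leq16\,\delta_NN .
\end{equation}
Since $|I_N|\leq4N$, the bound \eqref{eq:size} is automatic when $\delta_N=1$.

If $\delta_N<1$, then $N>B_\varepsilon$, and $\delta_NN\geq\ell^4$ by \eqref{eq:qN}. From $\EE e^{|\Lambda_N|}\leq\exp(4(e-1)\delta_NN)$ we see that \eqref{eq:size} fails with probability at most $e^{-9\ell^4}$. So scale $N$ fails with probability at most $1/N+e^{-9\ell^4}<1$. The scales are independent, and hence a good draw has positive probability. This probability is also at least $1-2/B_\varepsilon-C\ell e^{-9\ell^4}$, which tends to one as $\varepsilon\to0$.

Fix a good draw. By \eqref{eq:size} and $D(\varepsilon,M)\geq1$,
\begin{equation}\label{eq:dim}
\dim V_\Lambda\leq C+C\sum_{N\in\mathcal N}\delta_NN^m\leq C\ell^5D(\varepsilon,M).
\end{equation}
Scale $N$ contributes at most $CN^{m-2\alpha}$ to $\sum_ka_kd_k$, and it involves only degrees up to $4N$. Thus
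\begin{equation}\label{eq:trace}
1\leq R^2\leq C,\qquad\sum_{k>t}a_kd_k\leq Ct^{m-2\alpha}\quad(t\geq1).
\end{equation}

The reproducing kernel Hilbert space of $G$ is $V_\Lambda$ with the norm $\|g\|_G^2=\sum_{k\in\Lambda}\|P_kg\|_2^2/a_k$. In this space put $\Phi_i=G(X_i,\cdot)$ and $H=\EE[\Phi_i\otimes\Phi_i]$. Then $\|\Phi_i\|_G^2=R^2$ and $\|g\|_{\mu_X}^2=\langle g,Hg\rangle_G$. Since $n\varepsilon\geq1$, we have $\gamma R^2\leq1/2$.

\subsection{Error Decomposition}

Let $\zeta_i=Y_i-f^*(X_i)$. Then $\hat f_i=\beta_i+\xi_i$, where $\beta_0=\xi_0=0$ and
\[
\beta_i=\beta_{i-1}+\gamma\big(f^*(X_i)-\beta_{i-1}(X_i)\big)\Phi_i,\qquad
\xi_i=(I-\gamma\Phi_i\otimes\Phi_i)\xi_{i-1}+\gamma\zeta_i\Phi_i .
\]
With bars denoting averages over $0\leq i\leq n$,
\begin{equation}\label{eq:dec}
\EE\|\bar f_n-f^*\|_{\mu_X}^2\leq2\,\EE\|\bar\beta_n-f^*\|_{\mu_X}^2+2\,\EE\|\bar\xi_n\|_{\mu_X}^2 .
\end{equation}

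\subsection{Estimating the Noiseless Term}

Let $g$ be the approximation of $f^*$ given by Lemma \ref{lem:approx}. Put $r_i=\beta_{i-1}(X_i)-f^*(X_i)$ and $s_i=g(X_i)-f^*(X_i)$. Then
\[
\|\beta_i-g\|_G^2-\|\beta_{i-1}-g\|_G^2=-2\gamma r_i(r_i-s_i)+\gamma^2R^2r_i^2\leq-\frac\gamma2r_i^2+\gamma s_i^2 .
\]
Take expectations and sum over $1\leq i\leq n+1$, using one auxiliary sample. By Jensen's inequality and Lemma \ref{lem:approx},
\begin{equation}\label{eq:bias}
\EE\|\bar\beta_n-f^*\|_{\mu_X}^2\leq\frac{2\|g\|_G^2}{\gamma(n+1)}+2\|g-f^*\|_{\mu_X}^2\leq C\varepsilon .
\end{equation}

\subsection{Estimating the Noise Term}

Let $\Sigma_i=\EE[\xi_i\otimes\xi_i]$. We show by induction that $\Sigma_i\preceq\gamma I$. Given $X_i$ and the past, $\zeta_i$ has mean zero and variance at most one. So $\Sigma_{i-1}\preceq\gamma I$ implies
\[
\Sigma_i\preceq\gamma\,\EE(I-\gamma\Phi_i\otimes\Phi_i)^2+\gamma^2H=\gamma I-\gamma^2(1-\gamma R^2)H\preceq\gamma I .
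\]
Given the first $i$ samples, $\xi_{i+j}$ has mean $(I-\gamma H)^j\xi_i$. Since $H(I-\gamma H)^j\succeq0$,
\[
\EE\langle\xi_i,H\xi_{i+j}\rangle_G=\tr\big(H(I-\gamma H)^j\Sigma_i\big)\leq\tr\big(\gamma H(I-\gamma H)^j\big).
\]
Summing over $i$ and $j$ gives
\[
\EE\|\bar\xi_n\|_{\mu_X}^2\leq\frac{2}{n+1}\tr A,\qquad A=I-(I-\gamma H)^{n+1}.
\]
We compute the trace in the orthonormal basis $\{\sqrt{a_k}\,Y_{k,j}\}$, where $\{Y_{k,j}\}_j$ is an $L^2(\sigma)$-orthonormal basis of $\HH_k^d$. Let $t=\varepsilon^{-1/(2\alpha)}$. For $k\leq t$ use $A\preceq I$. For $k>t$ use $A\preceq\gamma(n+1)H$ and the identity $\sum_j\|Y_{k,j}\|_{\mu_X}^2=d_k$, which holds for every design. By \eqref{eq:trace} and the condition on $n$,
\begin{equation}\label{eq:var}
\EE\|\bar\xi_n\|_{\mu_X}^2\leq\frac{Ct^m}{n}+C\gamma t^{m-2\alpha}\leq\frac{C\varepsilon^{-m/(2\alpha)}}{n}\leq C\varepsilon .
\end{equation}

Now \eqref{eq:dim}, \eqref{eq:dec}, \eqref{eq:bias} and \eqref{eq:var} prove the first part of Theorem \ref{thm:upper}. If all $\delta_N$ are replaced by $1$, then \eqref{eq:trace} and Lemma \ref{lem:approx} remain valid with the same proofs, and $\Lambda=\{0,\dots,L\}$ with $L\leq4N_\varepsilon$. This proves the last assertion. \qed

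\subsection{Proof of Proposition \ref{prop:width}}

Take $M=\infty$. The lower bound follows from Theorem \ref{thm:lower}(a) and \eqref{eq:kappa} with $\varepsilon=(c/D)^\kappa$, since $\|\cdot\|_{\mu_X}\leq\|\cdot\|_\infty$.

For the upper bound take $\varepsilon=(C'\log^5D/D)^\kappa$ with $C'$ large. If $\varepsilon>1$, it suffices to note that $W^\alpha$ is uniformly bounded. Otherwise \eqref{eq:dim} gives $\dim V_\Lambda\leq D$, and Lemma \ref{lem:approx}, applied to Dirac masses, gives $w_D^2\leq C\varepsilon$. \qed

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:dual}
Let $N\geq2$ be even, $\Gamma\subset I_N$, $P_\Gamma=\sum_{k\in\Gamma}P_k$ and $A,B>0$. Suppose that
\[
\|h\|_2\leq A\|P_\Gamma h\|_2+B\|h\|_1\qquad\text{for all }h\in V_{I_N}.
\]
Then for every polynomial $f$ with spectrum in $[N,2N]$ there is $g\in V_\Gamma$ with $\|g\|_2\leq A\|f\|_2$ and $\|f-g\|_\infty\leq CB\|f\|_2$.
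\end{lemma}

\begin{proof}
Let $\Psi=\sum_k\big(\eta(k/(2N))-\eta(2k/N)\big)P_k$. Its multipliers have modulus at most $1$, equal $1$ on $[N,2N]$, and vanish outside $I_N$. By (F3), $\|\Psi h\|_1\leq C\|h\|_1$. Hence, for all $h\in L^1(\sigma)$,
\[
|\langle f,h\rangle|=|\langle f,\Psi h\rangle|\leq\|f\|_2\big(A\|P_\Gamma h\|_2+CB\|h\|_1\big).
\]
Give $V_\Gamma\times L^1(\sigma)$ the norm $(u,h)\mapsto A\|u\|_2+CB\|h\|_1$. The functional $(P_\Gamma h,h)\mapsto\langle f,h\rangle$ has norm at most $\|f\|_2$ on its domain. Extend it to the whole space by the Hahn--Banach theorem. We obtain $g\in V_\Gamma$ and $g'\in L^\infty(\sigma)$ with $\|g\|_2\leq A\|f\|_2$, $\|g'\|_\infty\leq CB\|f\|_2$ and $\langle f,h\rangle=\langle g+g',h\rangle$ for all $h$. So $f-g=g'$ almost everywhere. As $f-g$ is continuous, the bound holds everywhere.
\end{proof}

\begin{lemma}\label{lem:approx}
For a good draw and every $f\in W^\alpha$ there is $g\in V_\Lambda$ such that $\|g\|_G^2\leq C$ and $\|f-g\|_{\mu_X}^2\leq C\varepsilon$ for all designs satisfying Assumption \ref{a2}.
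\end{lemma}

\begin{proof}
For $N\in\mathcal N$ let $f_N=\sum_{N\leq k<2N}P_kf$, so that $\sum_NN^{2\alpha}\|f_N\|_2^2\leq1$. If $\delta_N=1$, put $g_N=f_N$. Otherwise $\delta_N=\ell^4/q_\varepsilon(N)$ and $q_\varepsilon(N)^{\nu+1}=\varepsilon N^{2\alpha-\nu}$, whence
\[
N^\nu\big(\log^3N/\delta_N\big)^{\nu+1}\leq C\varepsilon N^{2\alpha}/\ell .
\]
Then \eqref{eq:up} and Lemma \ref{lem:dual} provide an approximation $g_N$. In both cases $g_N\in V_{\Lambda_N}$ and
\[
\delta_N\|g_N\|_2^2\leq512\|f_N\|_2^2,\qquad\|f_N-g_N\|_\infty\leq C\sqrt{\varepsilon/\ell}\;N^\alpha\|f_N\|_2 .
\]
Put $g=P_0f+P_1f+\sum_Ng_N$. The Cauchy--Schwarz inequality, applied in each degree, gives
\[
\|g\|_G^2\leq\|P_0f+P_1f\|_2^2+\sum_{N\in\mathcal N}N^{2\alpha}\delta_N\|g_N\|_2^2\leq C .
\]
Since $|\mathcal N|\leq C\ell$, it also gives $\sum_N\|f_N-g_N\|_\infty\leq C\sqrt\varepsilon$. The remaining part of $f-g$ is $\sum_{k\geq t}P_kf$ for some $t>N_\varepsilon$. By \eqref{eq:tail}, its squared $L^2(\mu_X)$ norm is at most $CN_\varepsilon^{-2\alpha}\min\{M,N_\varepsilon^m\}=C\varepsilon$.
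\end{proof}

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

\subsection{Reduction to Level Sets}

Let $\rho=c_1\delta/\log^3N$, where the constant $c_1$ is fixed below and is small enough that $\rho\leq1$. Every $h\in V_{I_N}$ satisfies
\[
\|h\|_2^2=\sum_{k\in I_N}\langle P_kh,h\rangle\leq\sum_{k\in I_N}d_k\|h\|_1^2\leq CN^{2\nu+1}\|h\|_1^2 .
\]
This implies \eqref{eq:up} if $\rho<1/N$. So assume $1/N\leq\rho\leq1$, and define
\[
\mathcal A_\rho=\big\{h\in V_{I_N}:\ \|h\|_2=1,\ \|h\|_1^2\leq\rho^{\nu+1}N^{-\nu}\big\},\qquad e_k=e_k(h)=\|P_kh\|_2^2 .
\]
For a unit vector $h\notin\mathcal A_\rho$, the last term of \eqref{eq:up} is at least $1$ once $C\geq c_1^{-\nu-1}$. It therefore suffices to show that, with probability at least $1-1/N$,
\begin{equation}\label{eq:goal}
\sum_{k\in\Lambda}e_k\geq\delta/512\qquad\text{for all }h\in\mathcal A_\rho .
\end{equation}

Take the constant $C_0$ and the families $\mathcal S_u$ from Lemma \ref{lem:cont}. Let $U$ be the set of those numbers $1,\frac12,\frac14,\dots$ that lie in $[1/(32N),C_0\rho]$. Then $|U|\leq C\log N$.

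For a fixed $S\subset I_N$ we have $\EE e^{-|S\cap\Lambda|}\leq e^{-\delta|S|/2}$. So $|S\cap\Lambda|\geq\delta|S|/2-t$ except with probability at most $e^{-t}$. We use this for each $S\in\mathcal S_u$ with $t=\log(N|U||\mathcal S_u|)$. Since $\rho/u\geq1/C_0$, we have $t\leq C(\rho/u)\log^2N$. By a union bound, with probability at least $1-1/N$,
\begin{equation}\label{eq:union}
u|S\cap\Lambda|\geq\frac\delta2\,u|S|-C\rho\log^2N\qquad\text{for all }u\in U,\ S\in\mathcal S_u .
\end{equation}

Assume \eqref{eq:union}. Let $h\in\mathcal A_\rho$, and take $\Gamma$ and the sets $S_u$ from Lemma \ref{lem:cont}. The degrees with $e_k<1/(16N)$ carry total mass at most $1/4$. So the degrees $k\in\Gamma$ with $e_k\geq1/(16N)$ carry mass at least $1/4$. Each of them satisfies $u\leq e_k<2u$ for some $u\in U$, and then belongs to $S_u$. Hence $\sum_{u\in U}u|S_u|\geq1/8$.

On the other hand, $k\in S_u$ implies $u<8e_k$, and the numbers $u\in U$ below $8e_k$ sum to at most $16e_k$. Thus
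\[
16\sum_{k\in\Lambda}e_k\geq\sum_{u\in U}u|S_u\cap\Lambda|\geq\frac\delta{16}-C\rho\log^3N=\Big(\frac1{16}-Cc_1\Big)\delta .
\]
The constant $C$ here does not depend on $c_1$. Choosing $c_1\leq1/(32C)$ gives \eqref{eq:goal}. \qed

\subsection{Technical Lemmas}

In both lemmas $N\geq2$ and $1/N\leq\rho\leq1$, and the constants depend only on $d$. The first lemma removes from $K_k(x,y)$ the part where $y$ is within distance about $\rho$ of $\pm x$.

\begin{lemma}\label{lem:split}
For each $k\in I_N$ there is a polynomial $F_k$ of degree at most $CN^2$ with the following properties.
\begin{enumerate}[(i)]
\item $\max_{[-1,1]}|F_k|\leq C(N/\rho)^\nu$.
\item For $l\in I_N$, the operator $\mathcal F_k$ with kernel $F_k(x\cdot y)$ acts on $\HH_l^d$ as multiplication by $\mathbf 1_{k=l}-\phi_{kl}$, where
\[
|\phi_{kl}|\leq C\rho,\qquad\sum_{k\in I_N}|\phi_{kl}|\leq2^m .
\]
\end{enumerate}
\end{lemma}

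\begin{proof}
Let $j=\lceil\rho^{-2}\rceil$ and $F_k(z)=d_kQ_k(z)(1-z^{2j})^m$. We have $1-\cos^{2j}t\leq\min\{1,j\sin^2t\}$ and $m\geq\nu/2$. So (F2) gives
\[
|F_k(\cos t)|\leq CN^{2\nu}(N\sin t)^{-\nu}(j\sin^2t)^{\nu/2}\leq C(N/\rho)^\nu .
\]
By (F1),
\[
\phi_{kl}=d_k\int Q_kQ_l\,\big[1-(1-z^{2j})^m\big]\,d\varpi .
\]
The bracket lies between $0$ and $mz^{2j}$. By (F2), $d_k|Q_kQ_l|(\cos t)\sin^{2\nu}t\leq C$ for $k,l\in I_N$. Hence $|\phi_{kl}|\leq C\int_0^\pi\cos^{2j}t\,dt\leq C\rho$.

By the recurrence in (F2), $z^aQ_l$ is a convex combination of the polynomials $Q_k$ for every integer $a\geq0$. Its coefficients are $d_k\int z^aQ_lQ_k\,d\varpi$, so these numbers are nonnegative and sum to $1$ over $k\geq0$. The bracket is a combination of powers of $z$ whose coefficients have absolute sum $2^m-1$. This gives the last bound.
\end{proof}

The second lemma says that the level sets of $k\mapsto\|P_kh\|_2^2$ have short approximate descriptions when $h$ is concentrated.

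\begin{lemma}\label{lem:cont}
There are a constant $C_0\geq1$ and, for each $u\in[1/(32N),C_0\rho]$, a nonempty family $\mathcal S_u$ of subsets of $I_N$ with
\[
\log|\mathcal S_u|\leq C(\rho/u)\log^2N,
\]
such that the following holds for every $h\in\mathcal A_\rho$.
\begin{enumerate}[(i)]
\item $e_k\leq C_0\rho$ for all $k$.
\item There is a set $\Gamma\subset I_N$ with $\sum_{k\in\Gamma}e_k\geq1/2$, and for each $u$ there is $S_u\in\mathcal S_u$, such that
\[
\{k\in\Gamma:e_k\geq u\}\subset S_u\subset\{k:e_k>u/8\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All degrees below range over $I_N$. By Lemma \ref{lem:split},
\begin{equation}\label{eq:ek}
\mathcal F_kh=P_kh-\sum_l\phi_{kl}P_lh,\qquad e_k=\langle\mathcal F_kh,h\rangle+\sum_l\phi_{kl}e_l .
\end{equation}
Since $\sum_le_l=1$, we get $e_k\leq C(N/\rho)^\nu\|h\|_1^2+C\rho\leq C_0\rho$. This is (i).

Put
\[
\bar e_k=2^{-m}\sum_l|\phi_{kl}|e_l,\qquad\Gamma=\{k:e_k\geq\bar e_k/2\}.
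\]
Lemma \ref{lem:split} gives $\sum_k\bar e_k\leq1$, and so $\sum_{k\in\Gamma}e_k\geq1/2$.

\emph{Step 1: an estimator of $e_k$.} Define a probability density $\tau$ and weights $w,\omega$ by
\[
\tau=\frac12\Big(\frac{|h|}{\|h\|_1}+h^2\Big),\qquad w=\frac h\tau,\qquad\omega=w^2\tau ,
\]
with $w=\omega=0$ where $h=0$. Then $|w|\leq2\|h\|_1\leq2$, and
\begin{equation}\label{eq:omega}
\|\omega\|_\infty\leq2,\qquad\|\omega\|_1\leq2\|h\|_1^2\leq2\rho^{\nu+1}N^{-\nu},\qquad\|\omega\|_{\nu+1}\leq2\rho N^{-\nu/(\nu+1)} .
\end{equation}
The third bound follows from the first two.

Let $b=\lceil A\rho/u\rceil$, where $A\geq1$ is a constant chosen below. Independently draw points $x_1,\dots,x_b,y_1,\dots,y_b$ from $\tau\,d\sigma$ and degrees $l_1,\dots,l_b$ from the distribution $(e_l)$. With $\Theta_k(x,y)=w(x)w(y)F_k(x\cdot y)$, put
\[
Z_k=\frac1{b^2}\sum_{i,i'=1}^b\Theta_k(x_i,y_{i'})+\frac1b\sum_{i=1}^b\big(\phi_{kl_i}-2^{-m-2}|\phi_{kl_i}|\big).
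\]
By \eqref{eq:ek}, $\EE Z_k=e_k-\bar e_k/4$.

\emph{Step 2: its variance.} Two terms of the double sum are independent unless they share $x_i$ or $y_{i'}$. Moreover $\Theta_k$ is symmetric, and $\EE[\Theta_k(x,y)\mid x]=w(x)\mathcal F_kh(x)$. So the first part of $Z_k$ has variance at most
\[
\frac2b\int(\mathcal F_kh)^2\,\omega\,d\sigma+\frac1{b^2}\max_{[-1,1]}|F_k|^2\,\|\omega\|_1^2 .
\]
By Lemma \ref{lem:split}(i) and \eqref{eq:omega}, the second term is at most $C\rho^2/b^2$. For the first, H\"older's inequality, (F4) and \eqref{eq:omega} give
\[
\int(P_kh)^2\,\omega\,d\sigma\leq\|P_kh\|_{2+2/\nu}^2\,\|\omega\|_{\nu+1}\leq C\rho\,e_k .
\]
By orthogonality and Lemma \ref{lem:split}(ii),
\[
\int\Big(\sum_l\phi_{kl}P_lh\Big)^2\omega\,d\sigma\leq2\sum_l\phi_{kl}^2e_l\leq C\rho\,\bar e_k .
\]
Thus $\int(\mathcal F_kh)^2\omega\,d\sigma\leq C\rho(e_k+\bar e_k)$ by \eqref{eq:ek}. The second part of $Z_k$ has variance at most $Cb^{-1}\sum_l\phi_{kl}^2e_l\leq C\rho\,\bar e_k/b$. Since $\rho/b\leq u/A$, we conclude that
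\[
\Var Z_k\leq\frac CA\,u\,(e_k+\bar e_k+u)\leq\frac CA\,(e_k+\bar e_k+u)^2 .
\]
By Chebyshev's inequality we can fix $A$ so that, for each $k$,
\begin{equation}\label{eq:cheb}
\mathbb P\Big(|Z_k-\EE Z_k|\leq\frac{e_k+\bar e_k+u}{32}\Big)\geq\frac34 .
\end{equation}

\emph{Step 3: discretization and counting.} The vector $(Z_k)_k$ is a fixed function of $2b$ points of the sphere, $2b$ weights in $[-2,2]$ and $b$ degrees. This function does not depend on $h$. Markov's inequality for polynomials and Lemma \ref{lem:split} bound $|F_k|$ and $|F_k'|$ by $N^C$ on $[-1,1]$. Round the points and the weights to fixed nets of $\Sph$ and of $[-2,2]$ with mesh $N^{-C'}$. Since $u\geq1/(32N)$, a large enough $C'$ makes this change every $Z_k$ by less than $u/32$. The rounded vector belongs to a set of at most $N^{Cb}$ vectors, and this set does not depend on $h$.

Take $T$ independent copies of the rounded vector, where $T$ is the least odd integer greater than $8\log(4N)$. Let $(Z_k^*)_k$ be their coordinatewise median. By \eqref{eq:cheb} and Hoeffding's inequality, the bound
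\begin{equation}\label{eq:median}
\Big|Z_k^*-\Big(e_k-\frac{\bar e_k}4\Big)\Big|<\frac{e_k+\bar e_k+u}{16}
\end{equation}
fails for a given $k$ with probability at most $e^{-T/8}<1/(4N)$. So some outcome satisfies \eqref{eq:median} for all $k\in I_N$. For that outcome put $S_u=\{k:Z_k^*>u/4\}$.

Let $\mathcal S_u$ consist of all sets obtained by thresholding at $u/4$ the median of $T$ vectors from the finite set above. Since $u\leq C_0\rho$, we have $b\leq C\rho/u$. Therefore
\[
\log|\mathcal S_u|\leq CbT\log N\leq C(\rho/u)\log^2N .
\]

\emph{Step 4: the two inclusions.} If $k\in\Gamma$ and $e_k\geq u$, then $\bar e_k\leq2e_k$ and $e_k+\bar e_k+u\leq4e_k$. So \eqref{eq:median} gives $Z_k^*>e_k/2-e_k/4\geq u/4$, and $k\in S_u$. If $e_k\leq u/8$, then \eqref{eq:median} gives
\[
Z_k^*<\frac u8-\frac{\bar e_k}4+\frac{9u}{128}+\frac{\bar e_k}{16}<\frac u4 ,
\]
and $k\notin S_u$. This proves (ii).
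\end{proof}

\end{document}
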